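\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Bike Sharing from Arbitrary Starting Positions:\\ A Constant-Factor Approximation in Networks with One Exit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ identical agents and $b\le m$ bikes are scattered over an undirected network with one exit. An agent walks at speed $1$ and moves at speed $v_k>1$ on bike $k$. A bike carries one agent, moves only when ridden, and may be left at any point for someone else. The Bike Sharing problem asks to bring all agents and bikes to the exit as early as possible. Czyzowicz et al.\ solved it when everything starts at one point of a line, and left other starting positions open.

We give a polynomial time $232$-approximation algorithm for arbitrary networks, starting positions and speeds. We also show that every fixed ratio below $10/9$ is NP-hard to achieve, even with identical bikes. For the relaxed problem, in which bikes may be abandoned, we obtain ratio $O(\log m)$ in polynomial time and a constant ratio in randomized quasi-polynomial time. The latter algorithm runs in polynomial time when the number of distinct speeds is fixed.
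\end{abstract}

\section{Introduction}

Travellers who have too few fast vehicles can gain time by taking turns on them. Czyzowicz et al.~\cite{BS} formalized this as the \emph{Bike Sharing} (BS) problem. There are $m$ identical agents who walk at speed $1$, and $b\le m$ single-seat bikes with speeds $v_1\ge\dots\ge v_b>1$. All agents and bikes must reach a common destination as early as possible. In the \emph{Relaxed Bike Sharing} (RBS) problem only the agents must arrive. When everything starts at one end of a unit interval and travels to the other, they proved that the optimal time for BS is
\begin{equation}\label{eq:old}
\max\Bigl\{\frac1{v_b},\ 1-\frac1m\sum_{k=1}^b\Bigl(1-\frac1{v_k}\Bigr)\Bigr\}.
\end{equation}
The first term is the time of the slowest bike, and the second is the average travel time of the agents. One of their open questions is what happens when the agents and bikes do not start together.

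We study this question in an arbitrary undirected network. Agents and bikes start anywhere, and the destination is a vertex called the \emph{exit}. Agents may move in any direction and may pass through the exit before the end. This models, for example, the evacuation of a dispersed group together with its vehicles.

Scattered agents can cooperate in a new way. Consider a line on which one agent is stranded at distance $1$ from the exit, while the other $m-1$ agents are at the exit with bikes of speed $v$. If nobody moves away from the exit, the time needed is $1$. Instead, let the $i$th rider go out to distance $i/m$ and park there. Every agent now walks a distance $1/m$ towards the exit. One agent arrives, and each of the others finds a bike and rides it home. This takes time at most $1/m+2/v$. We call the manoeuvre a \emph{relay}: one long walk is cut into pieces that are walked simultaneously. It can gain a factor arbitrarily close to $m$.

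The example suggests that an average, as in \eqref{eq:old}, might still determine the optimum. It does not. Adding agents without bikes at the exit makes the average travel time arbitrarily small, but it does not increase the number of people who can work far from the exit. A walk at a given distance can be shared only among agents whose bikes are fast enough for that distance. Those agents must first obtain their bikes, perhaps by riding slower ones, and they compete with one another in doing so. A good schedule has to balance the work against the available agents at every distance at once.

\subsection{Related work}

The closest work is \cite{BS}. Besides \eqref{eq:old}, it solves RBS from a common start when at most one bike may be abandoned. Earlier, Chv\'atal~\cite{Chv} used linear programming to study travellers with individual speeds who share one bicycle. Higgins~\cite{Hig} characterized optimal schemes for identical bikes and studied their handovers. In all three papers the travellers start together. Jawhar and Kranakis~\cite{JK} consider two robots and one bike searching a line for an unknown exit. We know of no earlier algorithm with a bounded approximation ratio for arbitrary starting positions, even on a line.

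In fast delivery problems \cite{BGM,CEP}, scattered agents of different speeds hand a single package to one another, and an optimum can be found in polynomial time. Vehicle routing with nonuniform speeds has constant-factor approximations \cite{GMNR,Li}. We borrow from \cite{GMNR} the idea of comparing the work far from the depot with the vehicles that can get there. In these problems each traveller keeps its own speed, whereas here speed belongs to a bike that must be fetched and can be passed on. The need to activate helpers also appears in the freeze-tag problem~\cite{ABFMS}.

Several of our tools adapt known ideas. Exchanging the remaining trips of two agents is used in \cite{BS,Hig}, and Lemma~\ref{lem:wait} is a network counterpart of the result in \cite{BS} that waiting is unnecessary. Building a solution in geometrically growing rounds is standard in incremental approximation~\cite{LNRW}. The proof of Lemma~\ref{lem:route} imitates the comparison with cones used for minimal surfaces~\cite{Sim}. The hardness proof follows the pattern of a reduction of Lenstra, Shmoys and Tardos~\cite{LST}, and the randomized algorithm for RBS uses the multi-objective method of Papadimitriou and Yannakakis~\cite{PY}.

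\subsection{Outline and results}

All results concern undirected networks with a single exit and identical agents. We write $\OPT$ for the infimum of the completion times of all solutions. The main theorem is the following.

\begin{theorem}\label{thm:main}
There is a polynomial time algorithm that, for any network, starting positions and speeds with $b\le m$, constructs a solution of the BS problem with completion time at most $232\cdot\OPT$.
\end{theorem}

The proof identifies four necessary conditions for finishing by time $T$, and shows that together they suffice for finishing by time $231T$. These conditions take the place of the two terms in \eqref{eq:old}. We have not tried to optimize the constant.

When bikes may be abandoned we obtain a weaker result, in which either the ratio or the running time depends on the variety of speeds.

\begin{theorem}\label{thm:rbs}
Let $\kappa$ be the smaller of $1+\log_2m$ and the number of distinct bike speeds. The RBS problem has a polynomial time $O(\kappa)$-approximation algorithm. It also has a randomized approximation algorithm whose ratio is an absolute constant and whose running time is $(m+b)^{O(\kappa)}$ times a polynomial in the input size.
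\end{theorem}

Finally, Theorem~\ref{thm:main} is best possible apart from the value of the constant, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is a speed $v$ such that both BS and RBS are NP-hard to approximate within $10/9-\varepsilon$, even when $b=m$ and all bikes have speed $v$.
\end{theorem}

Section~\ref{sec:prelim} gives the model and the tools common to both problems. Sections~\ref{sec:bs}, \ref{sec:rbs} and~\ref{sec:hard} prove the three theorems in turn. Section~\ref{sec:wait} contains the deferred proof that waiting can be removed, and Section~\ref{sec:concl} lists open problems.

\section{Definitions and preliminary observations}\label{sec:prelim}

A \emph{network} is a connected undirected graph with positive rational edge lengths and an exit vertex $o$. Edges are line segments, and their interior points belong to the network. We write $d(x,y)$ for distance and call $|x|=d(x,o)$ the \emph{radius} of $x$. A point is \emph{beyond $r$} if $|x|\ge r$. The input lists the starting vertex $a_i$ of each agent $i$, and the starting vertex $p_k$ and rational speed $v_k$ of each bike $k$. We assume $b\ge1$ and $v_1\ge\dots\ge v_b>1$.

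A \emph{path} is a finite sequence of consecutive edge segments; it may revisit points. A \emph{leg} is the motion of one agent along a path of positive length, beginning at a specified nonnegative time. It is either a \emph{walk}, at speed $1$, or a \emph{ride} on some bike $k$, at speed $v_k$. Slower motion can be simulated by waiting.

\begin{definition}
A \emph{schedule} is a finite set of legs with the following property. The legs of each agent, and likewise the rides on each bike, do not overlap in time, and each begins where the previous one ended, the first at the starting position. The \emph{completion time} is the end time of the last leg. The \emph{cost} is the sum of the durations of all legs.
\end{definition}

\noindent\textbf{The BS and RBS problems in a network}\\
\textbf{Input:} A network, starting positions and speeds; for BS we require $b\le m$.\\
\textbf{Output:} A \emph{solution}, that is, a schedule after which all agents and bikes (BS), or all agents (RBS), are at $o$.\\
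\textbf{Objective:} Minimize the completion time.
\medskip

A \emph{configuration} gives the positions of all agents and bikes. Our definitions apply with any configuration as the starting one. A schedule run backwards is a schedule from its final configuration to its starting configuration.

We often regard directed paths as arcs between their endpoints and use \emph{flow decomposition}: if the net outflow at each point equals the number of sources there minus the number of sinks there, then the arcs split into cycles and arc-disjoint paths, possibly empty, that match the sources to the sinks.

An agent may end its trip by \emph{claiming} a bike at the same point, after which neither moves. Each claim has a time, and no bike is claimed twice. The \emph{actions} of an agent are its legs and its claim. The \emph{uses} of a bike are the rides on it and its claim. In a \emph{team schedule} every agent that moves makes a claim; the claiming agents form the \emph{team}. Our first observation is that agents who make no claim can be eliminated.

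\begin{lemma}\label{lem:team}
Let $S$ be a schedule, and let $F$ be a set of bikes containing all bikes claimed in $S$. By deleting legs, reassigning actions to other agents and adding claims, one can turn $S$ into a team schedule in which all claimed bikes belong to $F$. No ride on a bike of $F$ is deleted, and no times are changed.
\end{lemma}
\begin{proof}
A \emph{break} is a pair of consecutive uses of a bike that are not consecutive actions of one agent. Consider the schedules obtained from $S$ by reassigning actions and deleting legs other than rides on $F$. Choose one with the fewest legs and, subject to that, the fewest breaks.

Let $i$ be an agent that moves but makes no claim, and let $e$ be its last leg. Suppose $e$ is a ride whose bike has a next use $e'$, by an agent $i'$. Transfer $e'$ and all later actions of $i'$ to $i$. This is feasible, since $i$ is already at the right point. It removes the break $(e,e')$. It creates no break, because the action of $i'$ preceding $e'$ was not the use preceding $e'$. This contradicts our choice.

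So $e$ is a walk or the last ride on an unclaimed bike. It must be a ride on a bike of $F$, since otherwise it could be deleted. Let $i$ claim that bike. Different agents $i$ receive different bikes.
\end{proof}

A \emph{ladder into $F$} consists of an agent $i$ and distinct bikes $k_1,\dots,k_h$, of which exactly the last belongs to $F$. The agent walks to $k_1$, rides it to $k_2$, rides that to $k_3$, and so on, and finally claims $k_h$. We call $k_h$ the \emph{target} and the other bikes \emph{rungs}. The duration of the ladder is
\[
d(a_i,p_{k_1})+\sum_{j<h}d(p_{k_j},p_{k_{j+1}})/v_{k_j}.
\]
Ladders are \emph{disjoint} if they share no agent or bike. Disjoint ladders, run simultaneously, form a team schedule. A prescribed number of disjoint ladders into $F$ with least total duration can be found in polynomial time, by a minimum-cost flow in which agents and bikes are vertices of capacity one.

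\begin{lemma}\label{lem:ladder}
Let $H\subseteq F$ be sets of bikes, and suppose each bike of $H$ has its own \emph{holder}, an agent starting at the same point. If a schedule of cost $c$ claims $s\ge|H|$ bikes of $F$, then there are $s-|H|$ disjoint ladders into $F$, of total duration at most $c$, that avoid $H$ and the holders.
\end{lemma}
\begin{proof}
Let $K$ be the set of these $s$ bikes. The legs form a flow from the starting positions of the agents to their final positions. Delete all rides on bikes of $K$. For each $k\in K$, this moves one sink from the final position of $k$ to $p_k$. Merge the rides on each other bike into a single arc. Flow decomposition gives arc-disjoint paths from distinct agents to the points $p_k$, $k\in K$.

For the path ending at $p_k$, list in order the bikes whose arcs it uses, append $k$, and cut the list after its first member of $F$. This defines a ladder. The path is walked until it reaches the first listed bike, and between consecutive listed bikes it is travelled no faster than the earlier of the two. So we have $s$ disjoint ladders of total duration at most $c$.

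Now take each $k\in H$ in turn. If $k$ is the target of one ladder and its holder starts another, splice the two, omitting $k$ and its holder. By the triangle inequality the total duration does not increase. Otherwise at most one ladder involves $k$ or its holder, and we delete it. Each step loses at most one ladder.
\end{proof}

The next lemma turns a bound on cost into a bound on claim times. It is proved in Section~\ref{sec:wait}.

\begin{lemma}\label{lem:wait}
The actions of a team schedule can be retimed and reassigned within the team, in polynomial time, so that no claim is made later than before and the claim times sum to the cost. The order of the uses of each bike is unchanged.
\end{lemma}

Let $S$ be a team schedule, and take disjoint ladders in its final configuration that avoid the team and the claimed bikes. To \emph{extend} $S$ by these ladders means to run them after $S$ and then apply Lemma~\ref{lem:wait}. Suitable ladders are supplied by the following lemma.

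\begin{lemma}\label{lem:extend}
Let $S$ be a team schedule of cost $c$ that claims a set $H\subseteq F$. Suppose the starting configuration has $s\ge|H|$ disjoint ladders with targets in $F$ and total duration at most $sT$. Then one can compute $s-|H|$ disjoint ladders into $F$ in the final configuration of $S$, of total duration at most $c+sT$, that avoid $H$ and the team.
\end{lemma}
\begin{proof}
Run the legs of $S$ backwards and then run the $s$ ladders. Apply Lemma~\ref{lem:ladder} to this schedule, with the team of $S$ as holders. The ladders it provides, or cheaper ones, are found by a minimum-cost flow.
\end{proof}

Our last observation limits the number of agents that can be far from the exit at one time. For $T>0$ and $r\ge2T$ put
\[
F(r)=\{k:\ 2Tv_k\ge r\ \text{ and }\ |p_k|\le3Tv_k\}.
\]

\begin{lemma}\label{lem:far}
Suppose that a schedule brings all agents to $o$ by time $T$, and that at some time $n$ agents are beyond $r\ge2T$. Then
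\begin{enumerate}
\item $n\le2|F(r)|$;
\item for some $s\ge n/3$ there are $s$ disjoint ladders into $F(r)$ of total duration at most $sT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the time $t_0$, put $w=r/(2T)\ge1$, and for $0\le t\le T$ define
\[
g(x,t)=\min\bigl\{r/2,\ \max\{0,\ |x|-w(T-t)\}\bigr\}.
\]
Then $g(o,T)=0$, and $g=r/2$ beyond $r$. Call a ride \emph{fast} if its bike is in $F(r)$. An agent who is not on a fast ride either has speed at most $w$, or is on a bike with $v_k\ge w$ and $|p_k|>3Tv_k$. Such a bike stays beyond $2Tv_k\ge r$. In both cases the value of $g$ at the agent changes at a rate in $[0,2w]$.

Let $\Delta$ be the total net decrease of $g$ along fast rides during $[t_0,T]$. The sum of $g$ over all agents falls from at least $nr/2$ to $0$, so $\Delta\ge nr/2$.

1. While a bike is parked, its value of $g$ rises at rate at most $w$. So each bike of $F(r)$ contributes at most $r/2+wT=r$ to $\Delta$.

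2. Apply Lemma~\ref{lem:team} with $F=F(r)$, and let $s$ be the size of the resulting team. The fast rides are unchanged, so $\Delta$ is unchanged. Each team member contributes at most $r/2+2wT=3r/2$ to $\Delta$, whence $s\ge n/3$. The team schedule has cost at most $sT$. Apply Lemma~\ref{lem:ladder} with $H=\emptyset$.
\end{proof}

\section{A Constant-Factor Algorithm for the BS Problem}\label{sec:bs}

\emph{Overview of the algorithm.} We guess the completion time $T$ and proceed as follows.
\begin{enumerate}
\item We derive four conditions that hold whenever a solution finishes by time $T$.
\item The procedure \textsc{Recruit} provides riders for at least half of the $n$ fastest bikes, for all $n$ simultaneously. These riders are the \emph{helpers}.
\item The procedure \textsc{Route} chooses walking routes whose total length beyond each radius is small compared with the number of bikes fast enough for that radius. It uses one minimum-weight matching in a reweighted network.
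\item The procedure \textsc{Relay} cuts the routes into short pieces and distributes the pieces among the helpers.
\end{enumerate}

\subsection{Lower Bounds on the Completion Time}

A solution that finishes by time $T$ never leaves the ball $|x|\le v_1T$. Throughout Section~\ref{sec:bs} we therefore replace the network by this ball, which does not change radii. Let
\[
\beta(r)=|\{k:\ 2Tv_k\ge r\}|.
\]
A \emph{walking flow} is a finite collection $f$ of directed paths whose net outflow at each point $x\ne o$ is the number of agents at $x$ minus the number of bikes at $x$. Equivalently, its sources are the agents, and its sinks are the bikes and $m-b$ copies of $o$. Let $W_f(r)$ be the total length of $f$ beyond $r$.

\begin{definition}\label{def:adm}
A time $T>0$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $|p_k|\le v_kT$ for every bike $k$, and $|a_i|\le v_1T$ for every agent $i$;
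\item[(A2)] for each $n\le b$ there are $n$ disjoint ladders into $\{1,\dots,n\}$ of total duration at most $nT$;
\item[(A3)] for each $r\ge2T$, at most $2\beta(r)$ agents start beyond $r$;
\item[(A4)] some walking flow $f^*$ satisfies $W_{f^*}(r)\le2T\beta(r)$ for all $r\ge2T$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:adm}
If a BS solution finishes by time $T>0$, then $T$ is admissible.
\end{lemma}
\begin{proof}
Condition (A1) is clear. For (A2), since $b\le m$, distinct agents can claim bikes $1,\dots,n$ at the exit at time $T$. Lemma~\ref{lem:team} with $F=\{1,\dots,n\}$ gives a team of exactly $n$ agents, whose schedule has cost at most $nT$. Now apply Lemma~\ref{lem:ladder}.

By Lemma~\ref{lem:far}, at every time at most $2\beta(r)$ agents are beyond $r\ge 2T$. This gives (A3), and it shows that the walks of the solution have total length at most $2T\beta(r)$ beyond $r$. At a point $x\ne o$, the net outflow of all legs is the number of agents starting at $x$, and that of the rides is the number of bikes starting at $x$. Hence the walks form a walking flow, which gives (A4).
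\end{proof}

In the next three subsections $T$ is admissible.

\subsection{The \textsc{Recruit} Procedure}

Condition (A2) gives a separate family of ladders for each $n$, and these families may conflict. \textsc{Recruit} combines them in rounds $j=0,1,\dots,\lceil\log_4b\rceil$. Put $n_j=\min\{4^j,b\}$ and $n_{-1}=0$, and let $S_{-1}$ be the empty schedule.

Before round $j$, the team schedule $S_{j-1}$ claims exactly the bikes $1,\dots,n_{j-1}$. Apply Lemma~\ref{lem:extend} with $F=\{1,\dots,n_j\}$ and $s=n_j$, as (A2) permits. Extend $S_{j-1}$ by the resulting ladders to obtain $S_j$, which claims exactly the bikes $1,\dots,n_j$.

The rounds are only a computation. The agents execute the last schedule $S_j$ until time $16T$, and then everybody stops, in the middle of a leg if necessary. The helpers are the agents that have made a claim by then.

\begin{lemma}\label{lem:recruit}
After \textsc{Recruit} the following hold.
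\begin{enumerate}
\item For each $n\le b$, at least half of the bikes $1,\dots,n$ are claimed by helpers.
\item Each bike $k$ has radius at most $17Tv_k$.
\item For $r\ge32T$, the executed walks have total length at most $32T\beta(r/2)$ beyond $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The cost $c_j$ of $S_j$ satisfies $c_j\le2c_{j-1}+4^jT$, so $c_j\le2\cdot4^jT$ by induction. Take the least $j$ with $4^j\ge n$. By Lemma~\ref{lem:wait}, the claim times of bikes $1,\dots,n$ in $S_j$ sum to at most $c_j\le8nT$, and later rounds do not increase any of them. So at most $n/2$ of them exceed $16T$.

2. This follows from (A1), since each bike is ridden for time at most $16T$.

3. Each agent starts at most one of the ladders used, and it has not moved in earlier rounds. A ladder has at most one walk, at its beginning. Lemma~\ref{lem:wait} does not change the paths of legs. Thus each executed walk begins at the starting position of its own agent, and it has length at most $16T$. A walk that gets beyond $r\ge32T$ must begin beyond $r/2$. By (A3) there are at most $2\beta(r/2)$ such walks.
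\end{proof}

\subsection{The \textsc{Route} Procedure}

We need to find a walking flow that obeys all the bounds in (A4) up to constants. \textsc{Route} does so by charging roughly $\beta(r)^{-1/2}$ per unit of length at radius $r$.

For $2T\le r\le v_1T$ we have $\beta(r)\ge1$. Put $q(r)=\lceil20\sqrt{2\beta(r)}\,\rceil/20$, so that
\[
2\beta(r)\le q(r)^2\le\tfrac94\beta(r).
\]
Let $\varphi(r)=1/q(r)$ for these $r$, and $\varphi(r)=0$ for $r<2T$. Then $\varphi$ is a nondecreasing step function with rational values and at most $b+1$ steps. The \emph{weight} of a path is the integral of $\varphi(|x|)$ along it.

\textsc{Route} returns a walking flow $f$ of minimum weight for the starting configuration. By flow decomposition, it suffices to compute a minimum-weight perfect matching of the agents to the bikes and $m-b$ copies of $o$, joining matched pairs by paths of least weight. This takes polynomial time.

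\begin{lemma}\label{lem:route}
For every $r\ge4T$ we have $W_f(r)\le18T\beta(r/2)$.
\end{lemma}
\begin{proof}
We only need to consider radii up to $v_1T$. Let $f^*$ be as in (A4), and write $W^*=W_{f^*}$. Let $C(r)$ and $C^*(r)$ be the weights of $f$ and $f^*$ beyond $r$. Let $N(r)$ and $N^*(r)$ be the numbers of times their paths cross radius $r$. Along every edge the radius is piecewise linear with slopes $\pm1$. Hence $C$, $C^*$ and $W^*$ are continuous and piecewise linear, and for all but finitely many $r$,
\[
C'=-\varphi N,\qquad (C^*)'=-\varphi N^*,\qquad (W^*)'=-N^*.
\]

We first bound $C^*$. For $s\ge2T$, (A4) gives $W^*(s)\le Tq(s)^2$. So $\varphi(s)\le\sqrt{T/W^*(s)}$ whenever $W^*(s)>0$. For $r\ge2T$ it follows that
\[
C^*(r)\le\int_{s\ge r,\ W^*(s)>0}\sqrt{\frac{T}{W^*(s)}}\;N^*(s)\,ds=2\sqrt{TW^*(r)}\le2Tq(r).
\]
Since $\varphi$ vanishes below $2T$, we have for all $r$
\begin{equation}\label{eq:cstar}
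\varphi(r)C^*(r)\le2T.
\end{equation}

Next we use the minimality of $f$. A shortest path from $o$ to a point of radius $r$ has weight $\Phi(r)=\int_0^r\varphi$. Fix $r$ outside a finite exceptional set, so that no path ends or turns back at radius $r$. Keep the parts of $f$ inside radius $r$ and the parts of $f^*$ beyond $r$. This leaves $N(r)+N^*(r)$ loose ends at radius $r$. Join each to $o$ by a suitably directed shortest path. The result is a walking flow, so it weighs at least as much as $f$. Therefore
\begin{equation}\label{eq:cone}
C(r)\le C^*(r)+\Phi(r)\bigl(N(r)+N^*(r)\bigr).
\end{equation}
By \eqref{eq:cone} and \eqref{eq:cstar},
\[
\bigl(\Phi\cdot(C+C^*)\bigr)'=\varphi\cdot(C+C^*)-\varphi\,\Phi\cdot(N+N^*)\le2\varphi C^*\le4T.
\]
Integrating from $0$ gives $\Phi(r)C(r)\le4Tr$.

As $\varphi$ is nondecreasing, $\Phi(r)\ge\frac r2\varphi(r/2)$ and $C(r)\ge\varphi(r/2)W_f(r)$. For $r\ge4T$ we conclude that $W_f(r)\le8Tq(r/2)^2\le18T\beta(r/2)$.
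\end{proof}

\subsection{The \textsc{Relay} Procedure}

\begin{theorem}\label{thm:adm}
Given an admissible $T$, one can construct in polynomial time a BS solution with completion time at most $231T$.
\end{theorem}
\begin{proof}
Run \textsc{Recruit}, and compute $f$ by \textsc{Route}. The speed of a helper means the speed of its claimed bike. Let $\eta(r)$ be the number of helpers whose speed $v$ satisfies $2Tv\ge r$. By Lemma~\ref{lem:recruit}, $\eta(r)\ge\beta(r)/2$.

\emph{Routes.} A ride does not change the number of agents minus the number of bikes at any point. So adding to $f$ the reversals of the walks executed in \textsc{Recruit} gives a walking flow $f'$ for the current configuration. By Lemmas~\ref{lem:recruit} and~\ref{lem:route},
\begin{equation}\label{eq:work}
W_{f'}(r)\le50T\beta(r/2)\le100T\eta(r/2)\qquad(r\ge32T).
\end{equation}
Cancel each helper, as a source, against its bike, as a sink. Flow decomposition then gives each remaining agent a route. One route ends at each unclaimed bike, and the others end at $o$.

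\emph{Marks.} If a route meets the ball $|x|\le32T$, replace the part between its first and last points in that ball by a path through $o$ of length at most $64T$. Call this path the \emph{core}. Skipping over the core, divide each route into consecutive \emph{blocks} of length $100T$ and a shorter remainder. Put a \emph{mark} at the end of each block.

The \emph{depth} $\rho$ of a block is the least radius on it. We have $\rho\ge32T$, and the mark has radius at most $\rho+100T$. This also holds for a block that skips the core, since both ends of the core then have radius $32T$.

By \eqref{eq:work}, at most $\eta(r/2)$ blocks have depth at least $r$, for each $r\ge32T$. Assign the $i$th fastest helper to the block with the $i$th largest depth $\rho$. Since $i\le\eta(\rho/2)$, this helper exists, and its speed satisfies $v\ge\rho/(4T)\ge8$. Its riding time between $o$ and the mark is at most
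\[
(\rho+100T)/v\le4T+12.5T<17T.
\]

\emph{Execution.} \textsc{Relay} has three consecutive phases.
\begin{enumerate}
\item Each assigned helper rides to its mark by way of $o$ and parks there. By Lemma~\ref{lem:recruit}, this takes at most $34T$. Unassigned helpers stay with their bikes.
\item The agent at the start of each route and the helper at each mark walk along the route to the next mark, or to its end if there is none. This takes at most $100T+64T$.
\item Every bike now has its own agent, and all other agents are at $o$. The bikes are ridden to $o$, which takes at most $17T$.
\end{enumerate}
Including \textsc{Recruit}, the total time is at most $(16+34+164+17)T=231T$.
\end{proof}

In particular, if $T_0$ is the infimum of the admissible times, then $T_0\le\OPT\le231T_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D$ be the largest starting radius of an agent or bike; we may assume $D>0$. Then $D/v_1\le\OPT\le(2b+1)D$, because all agents can walk to $o$ and one of them can then fetch the bikes. Try $T=(D/v_1)(232/231)^i$ for $i=0,1,\dots$, up to the first value above $(2b+1)D$. There are polynomially many values. For each, attempt the construction of Theorem~\ref{thm:adm}, abandoning it if any required bound fails. Return the best solution found.

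One of the values satisfies $\OPT<T\le\frac{232}{231}\OPT$. It is admissible by Lemma~\ref{lem:adm}, and it yields completion time at most $231T\le232\cdot\OPT$.
\end{proof}

\section{The RBS Problem}\label{sec:rbs}

In RBS a bike can be useful even if it is too slow to reach the exit. Routes must therefore contain rides as well as walks, and the argument of Lemma~\ref{lem:route} no longer applies.

\emph{Overview of the algorithm.} We keep the same three steps. We recruit helpers using the second part of Lemma~\ref{lem:far} in place of (A2). We choose routes by a matching problem with at most $\kappa$ budgets. We then execute the routes as a relay. Throughout this section we use the whole network and assume that an RBS solution $S^*$ finishes by time $T$.

\subsection{Recruiting Helpers}

For $r\ge2T$, let $\sigma(r)$ be the largest $s$ for which there are $s$ disjoint ladders into $F(r)$ of total duration at most $sT$. Dropping the longest ladders shows that every smaller $s$ has the same property. The function $\sigma$ is computable in polynomial time. It is nonincreasing, since a ladder can be stopped at its first bike in a larger target set. By Lemma~\ref{lem:far},
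\begin{equation}\label{eq:sigma}
\text{at any time in $S^*$, at most $3\sigma(r)$ agents are beyond $r$.}
\end{equation}
As before, $\eta(r)$ denotes the number of helpers whose speed $v$ satisfies $2Tv\ge r$.

\begin{lemma}\label{lem:recruit2}
In polynomial time one can construct a schedule with completion time at most $11T$ after which a set of helpers is at $o$, each with its own claimed bike, and the following holds. The resulting configuration has an RBS solution $S'$ in which each unclaimed bike is ridden for total time at most $5T$, and whose legs spend total time at most $360T\eta(r/4)$ beyond $r$, for every $r\ge8T$.
\end{lemma}
\begin{proof}
\emph{Rounds.} There is a round for each $j\ge0$ with $4^j\le\sigma(2T)$. Let $r_j$ be the largest $r$ with $\sigma(r)\ge4^j$; it is one of the numbers $2Tv_k$, and $r_0\ge r_1\ge\cdots$. We construct team schedules $S_j$ with $n_j=\lceil4^{j-1}\rceil$ claims, using only ladders of duration at most $2T$. Thus $S_j$ has cost at most $2Tn_j$. We begin with $S_{-1}$ empty and $n_{-1}=0$.

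Let $F_j$ consist of $F(r_j)$ and all bikes $k$ with $2Tv_k\ge r_j$ whose radius after $S_{j-1}$ is at most $4Tv_k$. A claimed bike keeps its final position in later rounds, so $F_j$ contains all bikes claimed in $S_{j-1}$. Lemma~\ref{lem:extend} gives $4^j-n_{j-1}$ ladders into $F_j$ of total duration at most $(2n_{j-1}+4^j)T$. Extend $S_{j-1}$ by the $n_j-n_{j-1}$ shortest of them.

For $j=0$ the chosen ladder has duration at most $T$, and for $j=1$ none is chosen. For $j\ge2$ the total duration is at most $\frac98 4^jT$ and $\frac34 4^j$ ladders are discarded. So each chosen ladder has duration at most $\frac32T$, as required.

\emph{Helpers.} Execute the last schedule until time $4T$, and let the helpers be the agents who have made a claim by then. By Lemma~\ref{lem:wait}, at least half of the $n_j$ bikes claimed in $S_j$ belong to helpers. If $4^j\le\sigma(r)<4^{j+1}$, then $r_j\ge r$, so $\eta(r)\ge n_j/2\ge4^j/8$. Hence
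\begin{equation}\label{eq:eta}
\sigma(r)\le32\eta(r)\qquad(r\ge2T).
\end{equation}
By the definition of $F_j$, a helper's bike $k$ either started at radius at most $3Tv_k$ or is claimed at radius at most $4Tv_k$. In both cases its radius is now at most $7Tv_k$. The helpers ride to $o$ in time at most $7T$, which completes the schedule.

\emph{The solution $S'$.} Let $S'$ consist of this schedule run backwards, followed by $S^*$. An unclaimed bike is ridden for time at most $4T+T$.

Consider a ladder chosen in round $j$. A rung $k$ is not in $F_j$. So either $v_k<r_j/(2T)$, or the ride on $k$ begins beyond $4Tv_k$ and therefore stays beyond $2Tv_k$. Thus the speed at any point $x$ of the ladder is at most $\max\{r_j,|x|\}/(2T)$. During the ladder, which lasts at most $2T$, the quantity $\max\{r_j,|x|\}$ grows by a factor at most $e<3$.

Consequently, a chosen ladder that gets beyond $r\ge8T$ either has $r_j\ge r/3$ or belongs to an agent starting beyond $r/3$. There are at most $\sigma(r/3)$ ladders of the first kind, since $n_j\le\sigma(r_j)$. By \eqref{eq:sigma} there are at most $3\sigma(r/3)$ of the second kind. The legs of all chosen ladders therefore spend time at most $8T\sigma(r/3)$ beyond $r$.

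A helper's ride to $o$ has a point beyond $r$ only if its speed satisfies $7Tv\ge r$. These rides contribute at most $7T\eta(r/4)$. Finally, $S^*$ contributes at most $3T\sigma(r)$. By \eqref{eq:eta}, the sum is at most $(256+7+96)T\eta(r/4)$.
\end{proof}

\subsection{Choosing the Routes}

We now work in the configuration produced by Lemma~\ref{lem:recruit2}. A \emph{hop} follows a fixed shortest path from a non-helper agent or an unclaimed bike to another unclaimed bike or to $o$. A hop from an agent is walked. A hop from a bike is ridden on that bike until it ends or time $40T$ has passed, and any remainder is walked. The \emph{level} of a hop is the larger radius of its two ends. A hop of level $\ell$ has length at most $2\ell$, and all its points have radius at most $2\ell$.

A \emph{route system} gives each non-helper a sequence of consecutive hops ending at $o$, with each bike visited at most once overall.

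\begin{lemma}\label{lem:hops}
There is a route system in which, for every $r\ge16T$, the hops of level at least $r$ have total duration at most $2880T\eta(r/8)$.
\end{lemma}
\begin{proof}
Merge the rides on each bike in $S'$ into one arc. Flow decomposition gives arc-disjoint paths from the non-helpers to $o$. Stop each path as soon as it reaches $o$ between arcs. It then uses no arc of a claimed bike, since such arcs begin at $o$. Split the paths at the beginning of every bike arc. Each resulting \emph{section} consists of at most one bike arc, of duration at most $5T$, followed by walks. Replace each section by the corresponding hop.

We show that a hop of level $\ell$ lasts at most $8$ times as long as its section spends beyond $\ell/2$. If the whole section is beyond $\ell/2$, the hop is no slower than the section, because it follows a shortest path and is allowed to ride for longer. Otherwise the section has length at least $\ell/2$ beyond $\ell/2$, and there are two cases.
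\begin{itemize}
\item The section has a bike of speed $v$ with $5Tv\ge\ell/4$. Then the hop is ridden throughout and lasts at most $2\ell/v$. The section spends at least $\ell/(2v)$ beyond $\ell/2$.
\item The section has no such bike. Then it includes a walking length of at least $\ell/4$ beyond $\ell/2$, while the hop lasts at most $2\ell$.
\end{itemize}
Summing over the hops of level at least $r$ and applying Lemma~\ref{lem:recruit2} at radius $r/2$ proves the lemma.
\end{proof}

We use the following form of the exact matching theorem of Mulmuley, Vazirani and Vazirani~\cite{MVV}. Given a graph with nonnegative integer edge weights and a target weight, a randomized algorithm finds a perfect matching of exactly that weight, with probability at least $1/2$ if one exists. Its running time is polynomial in the size of the graph and the largest weight.

\begin{lemma}\label{lem:budget}
One can find a route system in which, for every $r\ge16T$, the hops of level at least $r$ have total duration at most $\lambda\eta(r/8)$, where $\lambda=11520\alpha T$. For $\alpha=\kappa$ this takes polynomial time. For $\alpha=2$ it can be done with probability at least $1/2$ in time $(m+b)^{O(\kappa)}$ times a polynomial.
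\end{lemma}
\begin{proof}
Consider a hop of positive duration and level $\ell\ge16T$. Discard it if $\eta(\ell/8)=0$, and put it in class $i$ if $2^i\le\eta(\ell/8)<2^{i+1}$. We have $\eta\le m$, and $\eta$ takes no more positive values than there are distinct speeds. So at most $\kappa$ classes are nonempty. Put $B_i=2880\cdot2^{i+1}T$.

The route system of Lemma~\ref{lem:hops} uses no discarded hop and has duration at most $B_i$ in class $i$. It suffices to find one that uses no discarded hop and has duration at most $\alpha B_i$ in each class $i$. Indeed, summing over the classes with $2^i\le\eta(r/8)$ then gives the stated bound.

Form a bipartite graph. One side consists of the non-helpers and the unclaimed bikes. The other consists of the unclaimed bikes and one copy of $o$ per non-helper. The edges are the remaining hops, together with an edge joining the two copies of each bike. Every route system gives a perfect matching, and every perfect matching gives a route system after cycles are dropped. Edges in no class receive weight zero below.

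For $\alpha=\kappa$, give a class-$i$ hop of duration $t$ the weight $t/B_i$. A minimum-weight perfect matching has weight at most $\kappa$, as required.

For $\alpha=2$ we follow \cite{PY}. Let $N\le m+b$ be the size of each side. Discard class-$i$ hops of duration above $B_i$, and give the others the rounded value $\lfloor Nt/B_i\rfloor$. In any perfect matching the values in one class sum to at most $N^2$. So the class totals can be encoded, without carries, as the at most $\kappa$ digits of a single weight in base $N^2+1$. Run the exact matching algorithm for every target whose digits are all at most $N$. At least one of these targets is attainable. A matching that attains it has duration at most $2B_i$ in class $i$.
\end{proof}

\subsection{Executing the Routes}

\begin{proof}[Proof of Theorem~\ref{thm:rbs}]
Take the route system of Lemma~\ref{lem:budget}. If a route has a hop of level below $16T$, replace the first such hop and everything after it by a walk to $o$, which lasts at most $16T$. Divide the rest of each route into consecutive blocks of duration $\lambda$ and a shorter remainder.

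The level of a block is the least level of a hop that meets it. Mark a point of the block on such a hop. If the mark lies in the middle of a ride, move it back to the beginning of that ride. For each $r\ge16T$, at most $\eta(r/8)$ blocks have level at least $r$. So we can assign distinct helpers to the blocks such that a block of level $\ell$ receives a helper of speed $v\ge\ell/(16T)$. Its mark has radius at most $2\ell\le32Tv$.

The assigned helpers ride to their marks and park. Then the agent at the start of each route and the helper at each mark follow the route to the next mark or to $o$. Each unclaimed bike is used by at most one of them, so there are no conflicts. This phase lasts at most $2\lambda+40T+16T$. Finally, each agent at a mark rides the bike parked there to $o$. The completion time is at most
\[
11T+32T+(2\lambda+56T)+32T=O(\alpha T).
\]
If $D$ is the largest starting radius of an agent, then $D/v_1\le\OPT\le D$. We search over $T$ as in the proof of Theorem~\ref{thm:main}.
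\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We reduce from three-dimensional matching, which is NP-complete~\cite{GJ}. The input consists of disjoint sets $X,Y,Z$ of size $n$ and a set $E\subseteq X\times Y\times Z$. The question is whether $E$ contains $n$ disjoint triples. We may assume that every element $x$ lies in $\deg(x)\ge1$ triples.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer speed $v\ge2$ for all bikes, and build the following network.
\begin{itemize}
\item For each triple $e$ there is a vertex $c_e$, holding one bike and joined to $o$ by an edge of length $5v$. A pendant edge of length $21$, the \emph{lane} of $e$, is attached to $c_e$. One agent, the \emph{owner} of the lane, starts at its far end.
\item Each $x\in X$ is a vertex holding $\deg(x)-1$ agents and as many bikes. It is joined to $c_e$ by an edge of length $5v$ for every triple $e$ containing it.
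\item Each element of $Y\cup Z$ is a vertex holding one agent and one bike. It is joined to $c_e$ by an edge of length $9v$ for every triple $e$ containing it.
\end{itemize}
Thus $b=m$.

Suppose there are $n$ disjoint triples. Send to each of their lanes the two agents from $Y\cup Z$ that belong to the triple. Send to each other lane one agent from its element of $X$. A visitor from $X$ parks at distance $8$ from $c_e$, by time $5+8/v$. Two visitors from $Y\cup Z$ park at distances $8$ and $4$, by time $9+8/v$. The owner sets out on foot at time $0$, and each visitor does so after parking. Each walks towards $c_e$ until the next bike and rides it to $o$. All have mounted by time $13+8/v$, so all agents and bikes arrive by time $18+16/v$.

Conversely, suppose an RBS solution finishes before time $20$. Then nobody is in a lane at time $15$ or later. No agent reaches any vertex $c_e$ before time $5$: agents from $X\cup Y\cup Z$ are too far away, and an owner has no bike until someone has reached its vertex $c_e$. Distinct vertices $c_e$ are at distance at least $10v$. Hence each agent spends time in at most one lane. For an owner this is its own lane, and for any other agent it is the lane of a triple containing its element.

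Consider an interior point of a lane at which no leg ends or turns. The net number of agents crossing it towards $c_e$ is $1$. The net number of bikes doing so is at most $0$. So the point is crossed on foot, and the total walking time in the lane is at least $21$. The owner contributes less than $15$, and an agent from $Y\cup Z$ contributes less than $15-9=6$. Therefore each lane receives an agent from $X$ or both of its agents from $Y\cup Z$.

For each $x\in X$, some triple containing $x$ receives no agent from $X$. Choose one such triple for each $x$. Each receives both of its agents from $Y\cup Z$, so these $n$ triples are disjoint.

Every BS solution is an RBS solution. For both problems it is therefore NP-hard to distinguish $\OPT\le18+16/v$ from $\OPT\ge20$. The ratio of these values tends to $10/9$ as $v$ grows.
\end{proof}

\section{Teams Never Need to Wait}\label{sec:wait}

It remains to prove Lemma~\ref{lem:wait}. We keep the paths of all legs and let each agent, on reaching a point, take the most urgent action available there.

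\begin{proof}[Proof of Lemma~\ref{lem:wait}]
Let $S$ be a team schedule. The \emph{arrivals} at a point $x$ are the team members starting at $x$ and the legs ending at $x$. The \emph{departures} at $x$ are the legs beginning at $x$ and the claims made at $x$. There are equally many of each. The \emph{due time} of a departure is its start time in $S$.

We simulate the team from time $0$, processing arrivals one at a time in chronological order. A departure is \emph{closed} if it is a use of a bike whose preceding ride has not yet been processed as an arrival. Otherwise it is \emph{open}. An arriving agent immediately takes, among the open departures at its position that have not been taken, one with the earliest due time. Note that each closed departure at $x$ waits for its own unprocessed arrival at $x$. In $S$, that arrival occurs no later than the due time of the departure.

The rule can always be followed. When an arrival at $x$ is processed, the untaken departures at $x$ outnumber the remaining arrivals at $x$ by one, so they cannot all be closed.

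We claim that every departure is taken by its due time. Otherwise, let $t$ be the least due time that is missed, say at $x$. A leg that ends by time $t$ in $S$ has due time below $t$, so it is taken on time. Thus every arrival that occurs by time $t$ in $S$ also occurs by time $t$ in the simulation. Call a departure at $x$ \emph{urgent} if its due time is at most $t$.

Suppose every agent arriving at $x$ by time $t$ takes an urgent departure. In $S$ there are at least as many arrivals at $x$ by time $t$ as urgent departures. So all urgent departures are taken by time $t$, a contradiction.

Otherwise, consider the last arrival at $x$ by time $t$ that takes a non-urgent departure. At that moment all untaken urgent departures are closed. Each waits for its own later arrival, which occurs by time $t$. All these later arrivals take urgent departures. Again all urgent departures are taken by time $t$, a contradiction.

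The simulation therefore performs every action of $S$, no later than in $S$, and keeps the uses of each bike in order. Each team member moves without a pause from time $0$ until its claim. Hence the claim times sum to the cost.
\end{proof}

\section{Conclusion}\label{sec:concl}

With one exit and $b\le m$, the Bike Sharing problem has a polynomial time constant-factor approximation for all undirected networks, starting positions and speeds. It has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Up to a constant factor, its optimum is determined by the four conditions of Definition~\ref{def:adm}.

The gap between $10/9$ and $232$ is large, and our hardness proof does not apply to lines or trees. For RBS with an unbounded number of speeds we have not obtained a constant ratio in polynomial time; the only obstacle in our approach is the matching problem with $O(\log m)$ budgets in Lemma~\ref{lem:budget}. Our arguments also rely on the regions served by different bikes being nested around one exit, so several exits or individual destinations would call for further ideas.

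\end{document}
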